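# Learning to avoid a linear reflex under arbitrary bounded behavioural feedback

Claude

*Autonomous unpublished manuscript*

An agent can replace a late reflex by an anticipatory action if earlier cues predict the reflex. By acting, however, it changes these cues. We give a deterministic learning rule that tolerates this feedback and uses no model. We assume that the path from motor error to reflex sensor is linear and time-invariant, that the cues are bounded, and that some fixed weighting of the cues would cancel the reflex up to a small residual. The sign, delay, order and phase of the path are unknown, and the cues may depend on past behaviour in any way. The agent needs only rough bounds on gain, memory and the sizes of cues and weights. The rule plays a stored reflex signal backwards to the motor and changes each weight by an antisymmetric correlation, from which the unknown path cancels by reciprocity.

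For encounters that start from rest, the reflex exceeds a level $\sigma$ only $O(\sigma^{-2})$ times, whatever the number of synapses. This order is optimal even for a known path. If the residual is zero, a variant drives the reflex to zero. The same count holds in continuous operation for every stable path, provided the observation blocks are long enough. If the stable path has finite mean delay and a gain with a known positive lower bound, and the residual is zero, a version tuned to a horizon $T$ accumulates reflex energy $O(\log^3T)$. A related rule covers several motors and sensors when the stable path has a gain bounded below.

**Keywords: temporal sequence learning, inverse controller, closed-loop behaviour, reciprocity, adaptive control**

## 1. Introduction

A reflex starts only when the event it should prevent is already under way. If an earlier cue predicts this event, an agent can learn to act on the cue and so make the reflex unnecessary. Porr & Wörgötter (2003) posed this as a control problem and argued that their differential Hebbian rule, ISO learning, approximates the inverse controller of the reflex (see also Porr *et al.* 2003).

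Their circuit has two loops. The inner one is the reflex. The outer one leads from the motor back to the cue: a robot that turns away from a wall changes what its range finder sees. Their stability argument sets the outer loop to zero and treats a prototype inner loop. Their wider expectation was that a working reflex is all that learning needs.

Two obstacles stand in the way. First, correlating a cue with an error corrects a weight only if the phase of the path between them is suitable. Standard adaptive laws therefore require a positive-real path or a model of it (Morgan 1980; Narendra & Annaswamy 1989; Miyamura & Kimura 2002). Second, the outer loop makes the cues depend on the weights and on any test signal the agent emits. Test signals then measure the wrong transfer function, and even the exact gradient of the reflex energy can point away from the solution.

In this work we remove both obstacles with a new rule. We assume a linear time-invariant path to the reflex sensor, bounded cues, and weights that would cancel the reflex up to a small residual. Nothing is assumed about how the cues arise. The outer loop may be nonlinear, discontinuous or hostile, and there is no condition of excitation or stationarity.

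Under these assumptions the reflex exceeds a prescribed level only finitely often. We prove this for isolated encounters, where the count has optimal order (Theorem 1), and for continuous operation with any stable path (Theorem 2). Theorem 3 bounds the accumulated reflex energy and Theorem 4 treats several motors. Both need a stable path whose gain is bounded below, and Theorem 3 also needs a finite mean delay.

The underlying idea is to use reciprocity where adaptive control normally uses passivity. Few delayed systems are passive, but every scalar linear time-invariant system is reciprocal. Comparing two episodes therefore gives a linear equation for the correct weights in which the environment does not appear. A doubling schedule for the replays ensures that this equation is informative, however the cues react.

## 2. The neural circuit

The circuit receives a reflex input $y$ and cues $u=(u_1,\dots,u_N)$. These may be the outputs of a resonator bank or any other functions of the sensory past. The built-in reflex is fixed. The learned pathway adds the motor command

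$$v=\rho\cdot u+p, \tag{2.1}$$

where the weights $\rho$ start at zero and $p$ is a replay signal.

Time is divided into blocks of length $B$. For a signal $f$ we write $f_n(t)=f(nB+t)$, $0\le t\le B$, and set

$$\langle f,h\rangle=\frac1B\int_0^B fh\,dt,\qquad \|f\|^2=\langle f,f\rangle,\qquad (Jf)(t)=f(B-t).$$

The strength of the reflex in block $n$ is $a_n=\|y_n\|$. The cues are bounded in the sense that

$$\|c\cdot u_n\|\le U|c|\qquad\text{for all }c\in\mathbb R^N\text{ and all blocks }n. \tag{2.2}$$

This holds if the Euclidean norm $|u(t)|$ never exceeds $U$.

The rule has a threshold $\sigma\ge0$ and three steps.

1. **Marking.** Block $n$ is marked if $a_n>\sigma$, unless block $n-1$ is marked and $a_n<2a_{n-1}$.
2. **Replay.** If block $n$ is marked, then $p_{n+1}=\kappa_nJy_n$ with a gain $\kappa_n>0$. Otherwise $\kappa_n=0$ and $p_{n+1}=0$. Initially $\kappa_{-1}=0$ and $p_0=0$.
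3. **Weight change.** If block $n$ is marked and block $n+1$ is not, then at the end of block $n+1$ the weights change to $\rho-\mu w$, where

$$w_j=\langle Jy_{n+1},u_{j,n}\rangle-\langle Jy_n,u_{j,n+1}\rangle,\qquad \mu=\frac{\delta}{9U^2},\qquad\delta=\kappa_n-\kappa_{n-1}. \tag{2.3}$$

Thus each synapse correlates its replayed input with the present reflex signal, and subtracts the correlation of its present input with the replayed reflex signal. It needs no information about other synapses.

We call a maximal string of marked blocks a *run*, and the following block its *closing block*. The strength $a$ of the last marked block is the *peak* of the run. Three facts follow from the marking step:

- Strengths at least double along a run, and the closing block has strength below $2a$.
- Every block with $a_n>\sigma$ is marked or closing.
- The weights are constant throughout a run and its closing block.

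The gains increase along each run and never exceed a constant $\kappa\in(0,\tfrac12]$. Unless stated otherwise, the $k$th block of a run has gain

$$\kappa_n=\kappa\left(1-(2/3)^k\right). \tag{2.4}$$

## 3. Behavioural feedback

### (a) The two loops

In the circuit of Porr & Wörgötter (2003), a disturbance $D$ reaches the predictive sensor $X_1$ at once and the reflex sensor $Y$ after a delay $T_0$. In the Laplace domain,

$$Y=P_0\left[V_{\rm tot}+e^{-sT_0}D\right],\qquad X_1=P_1\left[D+P_{01}V_{\rm tot}\right],\qquad V_{\rm tot}=\rho_0H_0Y+V.$$

Here $\rho_0H_0$ is the built-in reflex and $P_{01}$ is the outer loop. Put $\tilde P=P_0(1-P_{01}e^{-sT_0})$. Eliminating $D$ gives

$$Y=G\,[V-WX_1],\qquad G=\frac{\tilde P}{1-\rho_0H_0\tilde P},\qquad W=-\frac{P_1^{-1}e^{-sT_0}}{1-P_{01}e^{-sT_0}}.$$

The function $W$ is their inverse controller. The function $G$ is the response of a perfectly trained agent to a motor error. For $P_{01}=0$ it is the closed reflex loop.

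If the cues are $H_jX_1$ and $\sum_j\rho_j^*H_j$ approximates $W$, we obtain

$$y=g*m+\nu,\qquad m=v-\rho^*\cdot u. \tag{3.1}$$

Here $g$ is the impulse response of $G$, $m$ is the motor error, and $\nu$ contains approximation error and noise.

From now on we use only Eq. 3.1, with $g$ a locally finite real measure on $[0,\infty)$ and all signals zero for $t<0$. The theorems concern every set of signals that satisfies this equation and the learning rule. They therefore allow any dependence of the cues on behaviour. We assume $|\rho^*|\le R$ and write

$$S=RU,\qquad e=\rho-\rho^*.$$

The outer loop cannot be dismissed as a phase shift. If it is linear and there is no disturbance, then $u=Fv$ for some vector of transfer functions $F$. Test signals then reveal $G(1-\rho^*\cdot F)$ rather than $G$.

It also defeats gradient methods. Take a single cue and any delay $\tau$, and let

$$y(t)=v(t-\tau)-2u(t-\tau),\qquad \ddot u+\tfrac12\dot u+u=\cos(\sqrt2\,t)-v. \tag{3.2}$$

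With $v=\rho u$ the system is stable for all $\rho>-1$, and $\rho^*=2$ cancels the reflex. The steady-state mean of $y^2$ is

$$\frac{(\rho-2)^2}{2(\rho-1)^2+1}=1+\frac{1-\rho^2}{2(\rho-1)^2+1}.$$

This is increasing and greater than one on $(-1,0]$. Exact gradient descent from $\rho=0$ thus moves away from the solution and towards instability.

### (b) Reciprocity

For a block signal $f$, extended by zero, let $Gf$ denote the restriction of $g*f$ to $[0,B]$. Then

$$\langle JGf,h\rangle=\frac1B(g*f*h)(B)=\langle JGh,f\rangle. \tag{3.3}$$

For a run ending at block $n$, define the *defect*

$$\Delta=\langle Jy_{n+1},m_n\rangle-\langle Jy_n,m_{n+1}\rangle.$$

By Eq. 3.3, only the part $z_n=y_n-Gm_n$ contributes:

$$\Delta=\langle Jz_{n+1},m_n\rangle-\langle Jz_n,m_{n+1}\rangle. \tag{3.4}$$

**Lemma 1.** *The weight change after a run with peak $a$ turns $e$ into a vector $e^+$ with*

$$|e^+|^2\le|e|^2-\mu\left(\delta a^2+2\Delta\right).$$

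*Proof.* In blocks $n$ and $n+1$ we have $e\cdot u=m-p$. Hence

$$e\cdot w=\Delta+\langle Jy_n,p_{n+1}\rangle-\langle Jy_{n+1},p_n\rangle. \tag{3.5}$$

The second term equals $\kappa_na^2$. Next, $a_{n+1}<2a$, and $\|p_n\|\le\kappa_{n-1}a/2$, because either $p_n=0$ or $a_{n-1}\le a/2$. So the last term has modulus at most $\kappa_{n-1}a^2$, and

$$e\cdot w\ge\Delta+\delta a^2.$$

Eq. 2.2 gives $|w|\le U(a_n+a_{n+1})\le3Ua$. Expanding $|e-\mu w|^2$ and using $9\mu U^2=\delta$ proves the claim. ∎

The last term of Eq. 3.5 explains the marking step. An environment can answer a replay so as to cancel the useful term. Since the gains increase, it can do so only by more than doubling the reflex, and this prolongs the run. Bounded signals cannot double for ever.

**Lemma 2.** *Use the gains of Eq. 2.4 with $\sigma>0$. If a run of length $k$ has $|\Delta|\le\kappa\sigma^2/12$, then*

$$|e^+|^2\le|e|^2-(k+1)\frac{\kappa^2\sigma^2}{324\,U^2}.$$

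*If all runs are finite and satisfy this condition, at most $324\,S^2/(\kappa\sigma)^2$ blocks have $a_n>\sigma$.*

*Proof.* We have $\delta=\frac\kappa3(2/3)^{k-1}$ and $a>2^{k-1}\sigma$. Thus $\delta a^2\ge\kappa\sigma^2/3\ge4|\Delta|$. By Lemma 1, $|e|^2$ falls by at least $\delta^2a^2/(18U^2)$. Furthermore,

$$\delta^2a^2\ge\frac{\kappa^2\sigma^2}{9}\left(\frac{16}{9}\right)^{k-1}\ge\frac{\kappa^2\sigma^2}{18}(k+1).$$

A run and its closing block consist of $k+1$ blocks, and initially $|e|^2\le R^2$. ∎

### (c) Isolated encounters

We begin with the case in which each block is a separate encounter starting from rest, so that $y_n=Gm_n+\nu_n$. The agent's earlier behaviour may determine what it meets next, and the cues may react to it during the encounter. No stability is needed here.

**Theorem 1.** *Consider isolated encounters that satisfy Eq. 2.2.*

*(i) Suppose that $a_n\le A$ and $\|\nu_n\|\le\kappa\sigma^2/[24(S+\kappa A)]$ for all $n$, with $\sigma>0$. Then at most $324\,S^2/(\kappa\sigma)^2$ encounters have $a_n>\sigma$.*

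*(ii) Suppose that $a_n\le A$ for all $n$ and that $\nu=0$. Take $\sigma=0$, and give marked blocks the gains $\kappa_n=\kappa(a_n/A)^\varepsilon$ with $0<\varepsilon\le1$. Then*

$$\sum_{n=0}^\infty a_n^{2+2\varepsilon}\le\frac{648\,S^2A^{2\varepsilon}}{\kappa^2\varepsilon^2}.$$

*In particular $a_n\to0$.*

*(iii) Let $0<\sigma<S$. Over all $N$, no deterministic learner can guarantee fewer than $S^2/\sigma^2-1$ encounters with $a_n>\sigma$. This holds even if $G$ is a known delay, $\nu=0$, and the cues are fixed in advance. For randomised learners, half this bound holds in expectation.*

*Proof.* In (i) and (ii) all runs are finite, because $a_n\le A$.

(i) As long as $|e|\le R$, we have $\|m_n\|\le S+\kappa A$. Eq. 3.4 with $z_n=\nu_n$ then gives $|\Delta|\le\kappa\sigma^2/12$. By Lemma 2 the next weight change reduces $|e|$. So $|e|\le R$ always holds, and Lemma 2 gives the count.

(ii) Now $\Delta=0$, so Lemma 1 gives $\sum\delta^2a^2\le9S^2$, where the sum is over runs. Since strengths double along a run,

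$$\delta\ge\kappa(1-2^{-\varepsilon})(a/A)^\varepsilon\ge\tfrac12\kappa\varepsilon(a/A)^\varepsilon.$$

Hence $\sum a^{2+2\varepsilon}\le36S^2A^{2\varepsilon}/(\kappa\varepsilon)^2$. A run and its closing block contribute at most $(\frac43+16)\,a^{2+2\varepsilon}$ to the required sum. All other blocks have $a_n=0$.

(iii) Let $G$ be a delay of $B/2$, let $N=\lceil S^2/\sigma^2\rceil-1$, and let $\rho_j^*=\pm R/\sqrt N$. In the $j$th encounter only cue $j$ is active. It equals $\sqrt2\,U$ during the first half of the block and is zero afterwards.

During that half, the learner has no information about the sign of $\rho_j^*$. The two possible reflex signals differ by $2S/\sqrt N$ in norm, so one of them has norm at least $S/\sqrt N>\sigma$. Choose the signs successively to force this, or at random against a randomised learner. ∎

If $G$ has operator norm at most one and $\|\nu_n\|\le S$, then $A=4S$ is valid. This follows within the induction above, since $a_{n+1}\le S+\kappa a_n+S$. Taking $\kappa=\frac12$, we see that an unknown path and an arbitrary outer loop together cost only an absolute factor in the number of reflexes.

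The boundedness assumptions can also be met in the linear circuit of §3(a), for any strength of $P_{01}$. Suppose that the circuit is well posed and that the disturbances are bounded in block norm. On one block, the conditions $|e|\le R$ and $\|p\|\le1$ then imply bounds $U$ on the cues and $A$ on the reflex. Choosing $\kappa\le1/A$ preserves $\|p\|\le1$. Theorem 1 therefore applies, subject to its conditions on $\nu$, even if some of the weights visited would destabilise the outer loop.

### (d) Continuous operation

Now the agent is never reset, and Eq. 3.1 holds on the whole time axis. We call the path *stable* if the total variation $\|g\|_1$ is finite. After dividing $y$ by an upper bound on this gain, we may assume $\|g\|_1\le1$. The memory of the path enters through

$$\theta(B)=\int\min(1,t/B)\,|g|(dt).$$

By dominated convergence, $\theta(B)\to0$ as $B\to\infty$ for every stable path.

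**Theorem 2.** *Let $\|g\|_1\le1$, $|u(t)|\le U$, $|\nu(t)|\le\eta$ and $0<\sigma\le S$. Suppose that*

$$\eta+3S\,\theta(B)\le\frac{\kappa\sigma^2}{72\,S}. \tag{3.6}$$

*Then at most $324\,S^2/(\kappa\sigma)^2$ blocks have $a_n>\sigma$. From some time on there is no replay and the weights are constant.*

*Proof.* Suppose that $|e|\le R$ has held so far. Since $\eta\le S$ and $\kappa\le\frac12$, induction over blocks gives

$$|p|\le2S,\qquad|m|\le3S,\qquad|y|\le4S. \tag{3.7}$$

In particular every run ends. The signal $z_n$ consists of $\nu_n$ and the response to motor errors made before block $n$. Hence

$$|z_n(t)|\le\eta+3S\,|g|\big((t,\infty)\big).$$

The mean of the right side over $[0,B]$ is $\eta+3S\theta(B)$. Eqs. 3.4 and 3.6 give

$$|\Delta|\le6S\big(\eta+3S\theta(B)\big)\le\kappa\sigma^2/12.$$

By Lemma 2 the next weight change reduces $|e|$, which continues the induction. The same lemma gives the count. Only finitely many blocks are therefore marked. ∎

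The path may have either sign, any delay and any zeros. In particular, the theorem covers every stable unity feedback loop of Porr & Wörgötter (2003).

It also solves the example of Eq. 3.2. With $R=2$ the weight stays in $[0,4]$, where the cue dynamics are uniformly exponentially stable. For all sufficiently large $B$, switching at block ends preserves this stability, so $\sup|u|\le C(1+\sup|p|)$ with $C$ independent of $B$. The choices $U=2C$ and $\kappa\le1/(8U)$ keep $|p|\le1$ and close the induction.

### (e) Accumulated reflex energy

Eq. 3.6 requires long blocks when $\sigma$ is small. If the path has no blind frequencies, logarithmically long blocks suffice once their edges are smoothed. We modify the rule as follows.

Let $\chi(t)=\sin(\pi t/B)$ on $[0,B]$ and $\chi=0$ elsewhere. Blocks now have length $3B/2$. A block starting at time $s$ owns the three *windows* $[\alpha,\alpha+B]$ with $\alpha=s-B/2,\ s,\ s+B/2$. In this subsection we write $f_\alpha(t)=f(\alpha+t)$ for the signal in a window.

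The strength $a_n$ is the largest of the three numbers $\|\chi y_\alpha\|$. Marking is unchanged. If a block is marked, the signal $\kappa_nJ(\chi y_\alpha)$ from its strongest window is replayed in the middle window of the next block. Elsewhere $p=0$. Thus the last third of every block is free of replay.

Fix an integer $\ell\ge1$ and put $\delta=\kappa/\ell$ and $\sigma=6S\,2^{-\ell}$. The $k$th block of a run has gain $k\delta$. At the end of a run, let $\alpha$ be the strongest window of its last block, and let $\beta$ be the middle window of its closing block. We use

$$w_j=\langle\chi Jy_\beta,u_{j,\alpha}\rangle-\langle\chi Jy_\alpha,u_{j,\beta}\rangle,\qquad\mu=\frac{\delta}{21U^2},$$

and project $\rho-\mu w$ onto the ball $|\rho|\le R$.

**Theorem 3.** *Let $\|g\|_1\le1$, $\int t\,|g|(dt)\le\bar\tau$, and $|G(i\omega)|\ge\gamma>0$ for all real $\omega$. Let $|u(t)|\le U$ and $|\nu(t)|\le S$. If $B\ge2500\,\bar\tau/(\gamma^2\delta)$, the modified rule satisfies, for every $T$,*

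$$\int_0^Ty^2\,dt\le108\cdot4^{-\ell}S^2T+\frac{C}{\delta^2}\left(BS^2+\frac1{\gamma^2}\int_0^T\nu^2\,dt\right), \tag{3.8}$$

*where $C$ is an absolute constant.*

For a given horizon $T>\bar\tau>0$, take $\ell=\lceil\log_4(T/\bar\tau)\rceil$, $\kappa=\frac12$ and the smallest admissible $B$. The right side of Eq. 3.8 is then of order

$$\gamma^{-2}\left(\bar\tau S^2\ell^3+\ell^2\int_0^T\nu^2\,dt\right).$$

For comparison, a known delay $\bar\tau$, a constant cue and $\rho^*=\pm R$ already force an energy of $\bar\tau S^2$.

*Proof.* Projection gives $|e|\le2R$. By induction $|m|\le5S$ and $|y|\le6S$. Indeed, the latter bound and the doubling of strengths limit runs to $\ell$ blocks, so all gains are at most $\frac12$.

We may take $T$ to be the end of a block, since an incomplete block adds at most $54BS^2$. Write $E_f=\int_0^Tf^2dt$. Sums without an index are over the runs closed by time $T$.

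*The weights.* Put

$$\Delta=\langle\chi Jy_\beta,m_\alpha\rangle-\langle\chi Jy_\alpha,m_\beta\rangle.$$

The computation of Lemma 1 applies, with one change: the window $\alpha$ may begin before the most recent weight change. If $a'$ is the peak of the previous run, or zero if there is none, that change had size at most $3\mu Ua'$.

With the current weights, $v-\rho\cdot u$ therefore has norm at most $\kappa_{n-1}a/2+3\mu U^2a'$ in this window. Consequently

$$e\cdot w\ge\Delta+\delta a^2-3\mu U^2(a^2+a'^2),\qquad|w|\le3Ua.$$

Projection does not increase $|e|$. Summing the expansions of $|e-\mu w|^2$ gives

$$(2\mu\delta-21\mu^2U^2)\sum a^2\le R^2+2\mu\sum|\Delta|,$$

and hence

$$\sum a^2\le\frac{21S^2}{\delta^2}+\frac2\delta\sum|\Delta|. \tag{3.9}$$

*The defects.* Insert $y=g*m+\nu$ into $\Delta$. In its second term, substitute $t\mapsto B-t-\tau$ and use $\chi(B-t)=\chi(t)$. The contribution of $g*m$ to $B\Delta$ becomes

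$$\int g(d\tau)\int\big[\chi(t)-\chi(t+\tau)\big]\,m(\alpha+t)\,m(\beta+B-t-\tau)\,dt.$$

The bracket has modulus at most $\pi\tau/B$, and it vanishes unless $t$ or $t+\tau$ lies in $[0,B]$. On each of these two sets, one factor $m$ ranges over its own window and the other over its window shifted back by $\tau$.

The windows $\alpha$ of different runs are disjoint, as are the windows $\beta$. Bounding the product of the two factors by half the sum of their squares therefore gives a total of at most $2\pi\bar\tau E_m/B$ over all runs. Applying Cauchy–Schwarz to the two terms containing $\nu$, we obtain

$$B\sum|\Delta|\le\frac{2\pi\bar\tau}{B}E_m+2\sqrt{E_\nu E_m}. \tag{3.10}$$

*The motor error.* Let $m_T$ be $m$ restricted to $[0,T]$. Before time $T$ we have $g*m_T=y-\nu$. At time $T+t$ its modulus is at most $5S\,|g|([t,\infty))$. Plancherel's theorem gives

$$\gamma^2E_m\le\int(g*m_T)^2dt\le2E_y+2E_\nu+25S^2\bar\tau. \tag{3.11}$$

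*The reflex energy.* The squared tapers of all windows up to time $T$ sum to one on $[0,T-B/2]$. Thus

$$E_y\le3B\sum_na_n^2+18BS^2,$$

where $n$ ranges over the $2T/(3B)$ blocks up to time $T$. A closed run and its closing block contribute at most $\frac{16}3a^2$ to this sum. A run that is still open contributes at most $48S^2$, and every other block at most $\sigma^2$. Therefore

$$E_y\le2T\sigma^2+162BS^2+16B\sum a^2.$$

By Eqs. 3.9 and 3.10,

$$16B\sum a^2\le\frac{336BS^2}{\delta^2}+\frac{64\pi\bar\tau}{B\delta}E_m+\frac{64}{\delta}\sqrt{E_\nu E_m}.$$

The choice of $B$ makes the second term at most $\gamma^2E_m/12$. The third is at most $\gamma^2E_m/12+12288\,E_\nu/(\gamma\delta)^2$. By Eq. 3.11,

$$\gamma^2E_m/6\le E_y/3+E_\nu/3+5S^2\bar\tau.$$

Move $E_y/3$ to the left and use $\bar\tau\le B$ and $\gamma,\delta\le1$. This gives Eq. 3.8. ∎

## 4. Agents with several reflexes and motors

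The robot of Porr & Wörgötter (2003) has three collision sensors and two motor outputs. Matrix transfer functions need not be reciprocal, so Eq. 3.3 is unavailable. We replace it by a more general fact: with $r$ motors, any $r+1$ motor errors are linearly dependent at each frequency.

Let $y$ have $q$ components, and let $v$ and each cue $u_j$ take values in $\mathbb R^r$. Eqs. 2.1 and 3.1 now hold with a $q\times r$ matrix measure $g$, whose variation is taken in the operator norm. We return to untapered blocks of length $B$.

A block without replay in which $\|y\|>\sigma$ starts a *cycle*. Number this block $0$, and let $f$ be the component of $y_0$ with the largest norm. In the following blocks $i=1,\dots,r$, the signal $\kappa f$ is added to motor $i$. The weights change at the end of block $r$, after which replay stops until a new cycle begins.

To define the change, extend the block signals by zero and take their Fourier transforms, normalised to preserve the block norm. Arrange the $r+1$ transforms of $y$, $m$, $p$ and $u_j$ as the columns of matrices $Y(\omega)$, $M(\omega)$, $\Pi(\omega)$ and $\mathcal U_j(\omega)$. Thus $\Pi=\kappa\hat f\,[\,0\mid I_r\,]$. We write $|\cdot|$ for the Frobenius norm at one frequency, and $\|\cdot\|$ for its $L^2$ norm over all frequencies.

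Let $b(\omega)\in\mathbb C^{r+1}$ be a measurable choice of unit vector minimising $|Y(\omega)b|$. The rule is

$$\rho_j^+=\rho_j+\mu\operatorname{Re}\langle\mathcal U_jb,\Pi b\rangle,\qquad\mu=\frac1{(r+1)U^2}. \tag{4.1}$$

Each synapse again correlates its own input with signals common to all synapses.

**Theorem 4.** *Let $\|g\|_1\le1$ and $|G(i\omega)\xi|\ge\gamma|\xi|$ for all real $\omega$ and all $\xi\in\mathbb C^r$, with $\gamma>0$. Let $|\sum_jc_ju_j(t)|\le U|c|$ for all $c$, and let $|\nu(t)|\le\eta$ and $0<\sigma\le S$. Suppose that*

$$\zeta:=\eta+6S\sqrt{\theta(B)}\le\frac{\gamma\kappa\sigma^2}{96\,q(r+1)S}. \tag{4.2}$$

*Then the number of blocks with $\|y\|>\sigma$ is at most $288\,q^2(r+1)^3S^4/(\kappa^2\sigma^4)$.*

*Proof.* While $|e|\le R$, the bounds of Eq. 3.7 hold as before. In particular $\|Y\|\le4S\sqrt{r+1}$.

Write $Y=GM+Z$. Each column of $Z$ is the transform of a sum of three signals:

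- the residual $\nu$ in that block;
- the response carried into the block, of modulus at most $3S\,|g|((t,\infty))$ at time $t$;
- minus the response leaving the block, of modulus at most $3S\,|g|([t,t+B])$ at time $B+t$.

Each of the last two has norm at most $3S\sqrt{\theta(B)}$. Hence $\|Z\|\le\zeta\sqrt{r+1}$.

At each frequency $M$ has a unit null vector $b^\circ$. By the minimality of $b$,

$$|Yb|\le|Yb^\circ|=|Zb^\circ|\le|Z|.$$

It follows that $\gamma|Mb|\le|GMb|\le2|Z|$, so

$$\|Mb\|\le2\|Z\|/\gamma. \tag{4.3}$$

Next we show that $\Pi b$ is not small. Write $b=(b_0,b')$ and $Y=[\hat y_0\mid Y']$. Then $|b_0||\hat y_0|\le|Z|+|b'||Y'|$. Since $|b_0|+|b'|\ge1$,

$$|\hat f|\le|\hat y_0|\le|Z|+|b'|\big(|Y'|+|\hat y_0|\big)\le|Z|+\sqrt2\,|b'||Y|.$$

Multiply by $|\hat f|$, use $|\Pi b|=\kappa|\hat f||b'|$, and integrate. Cauchy–Schwarz gives

$$\|f\|^2\le\|f\|\|Z\|+\sqrt2\,\|\Pi b\|\|Y\|/\kappa.$$

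We have $\|f\|^2>\sigma^2/q$, and Eq. 4.2 implies $\|Z\|\le\|f\|/2$. Together with Eqs. 4.2 and 4.3, this yields

$$\|\Pi b\|\ge\frac{\kappa\sigma^2}{12\,qS\sqrt{r+1}}\ge4\|Mb\|. \tag{4.4}$$

Finally, consider the real-linear map $Lc=\sum_jc_j\,\mathcal U_jb$. It satisfies $\|L\|^2\le(r+1)U^2$ and $Le=Mb-\Pi b$. Eq. 4.1 reads $e^+=e+\mu L^{\mathsf T}\Pi b$. Therefore

$$|e^+|^2\le|e|^2-\mu\|\Pi b\|^2+2\mu\|Mb\|\|\Pi b\|\le|e|^2-\tfrac12\mu\|\Pi b\|^2.$$

Thus $|e|\le R$ persists. By Eq. 4.4 there are at most $288\,q^2(r+1)^2S^4/(\kappa^2\sigma^4)$ cycles. Each has $r+1$ blocks, and every block with $\|y\|>\sigma$ belongs to a cycle. ∎

## 5. Discussion

We have shown that, for a linear reflex path and bounded cues, the outer loop need be neither neglected nor modelled. If fixed weights can cancel the reflex accurately enough, the agent learns to keep it below threshold, whatever its own behaviour does to the cues. The rule is different from ISO learning and from its input-correlation successor (Porr & Wörgötter 2006), and our theorems make no claim about those rules. It shares their principle that the reflex signal is the only teacher.

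Several ingredients come from earlier work. Time reversal is a known way of obtaining the adjoint of an unknown system. It is used in gain estimation (Wahlberg *et al.* 2010), iterative learning control (Bolder *et al.* 2018; Aarnoudse & Oomen 2021) and physical backpropagation (Hermans *et al.* 2015). These methods produce a gradient from dedicated experiments. They correspond to the first term of Eq. 2.3, and Eq. 3.2 shows why a gradient does not suffice. The second term removes everything that the agent's action causes through the cues.

Eliminating an unknown signal by commuting convolutions is the cross-relation method of blind identification (Xu *et al.* 1995). Comparing two episodes to avoid a path model also appears in noise control (Fujii *et al.* 1999). Combining recorded trajectories linearly, as in §4, is in the spirit of Willems *et al.* (2005). Dead zones (Peterson & Narendra 1982) and the counting of errors by a decreasing distance (Novikoff 1962) are classical. To our knowledge, the antisymmetric rule, its doubling schedule and the resulting bounds for reactive cues are new.

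Existing guarantees require other information. Adaptive laws for state-dependent regressors need a known or positive-real error path (Narendra & Annaswamy 1989). The recent nearly dimension-free bounds of Boveiri & Mohajerin Esfahani (2026) allow unbounded regressors but assume a known control channel. For feed-forward noise control with an outer loop, Wang & Ren (1999) impose a positive-real condition. Ho *et al.* (2021) obtain finite mistake bounds for very general systems by searching a compact set of models, with bounds that depend on the geometry of that set. Our counts involve neither the number of weights nor the order of the path.

Online control of unknown linear systems achieves regret of order $\sqrt T$, up to logarithms, against disturbances fixed in advance (Simchowitz 2020). Model-free methods achieve $T^{2/3}$ for smooth costs (Ghai *et al.* 2023). Those results also address large unavoidable costs, and there Theorem 3 is weaker. When the reflex is avoidable and the hypotheses of Theorem 3 hold, it gives polylogarithmic cost and allows the disturbances to react. One could instead identify $G$ with a test pulse large enough to overwhelm every cue. Our replay never exceeds half the signal being replayed.

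The rule has a price. Each synapse must store a block of its input, and the marking decision is global. Reverse replay has been observed in the hippocampus (Foster & Wilson 2006), but we do not claim that animals use it in this way. Without excitation the weights need not approach $\rho^*$; only the reflex is controlled.

Three questions remain open. We do not know whether $\varepsilon=0$ is attainable in Theorem 1(ii), or whether the logarithms in Theorem 3 can be removed. In continuous operation we assume bounded cues, and so do not treat an outer loop that diverges during learning. Finally, although the outer loop may be nonlinear, our arguments need the reflex path itself to be linear.
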